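\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\QZ}{\mathbb{Q}/\mathbb{Z}_{(2)}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\wmin}{w_{\min}}

\begin{document}

\title{The minimal width of neural networks\\ with unequal input and output dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\wmin(n,m)$ be the least width at which deep networks approximate every continuous map $\R^n\to\R^m$ uniformly on compact sets. For continuous monotone activations, we prove lower bounds that exceed $\max\{n,m\}$ by a linear amount at every ratio $0<m/n<2$, with no arithmetic condition on the dimensions. Up to an error $o(m)$, the minimal width is at least $n+2m/3$ for $m\le n/2$, at least $n+7m/12$ for all $m\le n$, and at least $(4n+m)/3$ for $n\le m\le 2n$. The proof extends an obstruction of Chu and Weinkove, which applies to five values of $n$.
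\end{abstract}

\maketitle

\section{Introduction}

How narrow can a deep neural network be if it is to approximate every continuous map?

Fix a continuous activation $\sigma:\R\to\R$, acting on vectors coordinatewise. A network $F:\R^n\to\R^m$ is a composition
$$F=A^{(L)}\circ\sigma\circ\cdots\circ\sigma\circ A^{(1)}$$
with affine maps $A^{(\ell)}:\R^{d_{\ell-1}}\to\R^{d_\ell}$. Its width is the largest of $n=d_0,d_1,\dots,d_L=m$. Let $\wmin(n,m)$ be the least $w$ for which networks of width at most $w$ are dense in $C(\R^n,\R^m)$ under uniform convergence on compact sets. It is $\infty$ if there is no such $w$.

For ReLU, Hanin--Sellke \cite{HS} and Hwang \cite{H1} proved, respectively,
\begin{equation}\label{upper}
\wmin(n,m)\le n+m,\qquad \wmin(n,m)\le\max\{2n+1,m\}+1.
\end{equation}
So the answer is known to within one when $m>2n$. For $m\le 2n$, the general lower bound is $\max\{n,m\}+1$, due to Kim--Min--Park \cite{KMP} and Rochau--Chan--Gottschalk \cite{RCG}. Hwang \cite{H1} found $\wmin(2,2)=4$. Chu--Weinkove \cite{CW} then proved, for all continuous monotone activations, that
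\begin{equation}\label{cw}
\wmin(n,m)\ge n+\min\{n,m\}
\end{equation}
if $\RP^{n-1}$ immerses in $\R^n$, that is, if $n\in\{2,3,4,7,8\}$. None of these lower bounds exceeds $\max\{n,m\}$ by more than $8$.

The map used in \cite{CW} identifies antipodal points of $S^{n-1}\subset\R^n$ and has full rank there. A Borsuk--Ulam argument shows that many extra coordinates are needed to separate these pairs, even after a perturbation. We replace $S^{n-1}\to\RP^{n-1}$ by other double covers $\widetilde K\to K$. These need not embed in $\R^n$, and we show that a condition on the tangent bundle suffices. We then construct two families of such covers, one for large output dimension and one for small.

Put
$$
\mu(n,m)=\begin{cases}
2m/3, & m\le n/2,\\
(n+4m)/9, & n/2\le m\le 4n/5,\\
m-n/3, & 4n/5\le m\le n,\\
(n+m)/3, & n\le m\le 2n.
\end{cases}
$$

\begin{theorem}\label{main}
For every $\eta>0$ there is an $m_0$ with the following property. If $\sigma$ is continuous and monotone and $m_0\le m\le 2n$, then
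$$\wmin(n,m)\ge n+\mu(n,m)-\eta m.$$
\end{theorem}

Together with \eqref{upper}, this gives two-sided estimates.

\begin{corollary}\label{cor}
Let $\sigma$ be ReLU and let $\eta>0$. For all sufficiently large $m$,
\begin{align*}
n+(\tfrac23-\eta)m&\le\wmin(n,m)\le n+m &&\text{if } m\le n/2,\\
n+(\tfrac7{12}-\eta)m&\le\wmin(n,m)\le n+m &&\text{if } m\le n,\\
2n-\tfrac13(2n-m)-\eta n&\le\wmin(n,m)\le 2n+2 &&\text{if } n\le m\le 2n.
\end{align*}
\end{corollary}

For example, when $m=3n/2$ the lower bound rises from $3n/2+1$ to $11n/6-o(n)$, against an upper bound of $2n+2$.

Theorem \ref{main} is asymptotic, so it does not recover \eqref{cw} in the five small dimensions. We give no explicit $m_0$, because the proof uses the nilpotence theorem. We also do not prove that $\mu$ is optimal.

Obstructions coming from the involution on the double point set of a map are classical; see Akhmetiev--Melikhov \cite{AM}. Hwang \cite{H2} used submersions of thickened projective spaces to bound the width for approximation in the $C^1$ topology. Other borrowed ideas are credited where they appear.

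Section \ref{sec-lift} contains a homotopy-theoretic tool. Section \ref{sec-map} constructs the map and proves its key property, Theorem \ref{key}. The two families of double covers are built in \S\ref{sec-large} and \S\ref{sec-small}. Theorem \ref{main} and Corollary \ref{cor} are deduced in \S\ref{sec-proof} and \S\ref{sec-cor}.

\medskip
\noindent{\bf AI Disclosure.} This paper was written by an AI system and has not been independently checked.

\section{A lifting theorem for primitive classes}\label{sec-lift}

In this section spectra are localized at $2$. Throughout, $\nu$ is the $2$-adic valuation. Let $I$ be the fiber of the unit $S\to BP$, and let $T_R$ be the cofiber of $I^{\wedge R}\to S$. Thus $T_1=BP$, and a class has Adams--Novikov filtration at least $R$ exactly when it vanishes in $T_R$-homology.

The Adams operation $\Psi$ is the ring automorphism of $BP$ that multiplies $BP_{2i}$ by $3^i$ and sends the orientation $x$ to $[3](x)/3$ \cite{Ar}. We let it act on all factors of a smash power of $BP$.

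Fix a pointed space $X$. Let $\HH_t(E)$ denote either the reduced homology $E_t(X)$ or the reduced cohomology $E^{-t}(X)$. A class in $\HH_t(BP)$ is \emph{primitive} if its two images in $\HH_t(BP\wedge BP)$ agree. We call $\HH$ \emph{pure} if there is a stable self-map $\psi$ of $X$ such that, for all $E=BP^{\wedge i}$ with $i\ge1$, the groups $\HH_t(E)$ are concentrated in one fixed parity of $t$, and $\psi\Psi$ acts on $\HH_t(E)$ as $3^{\lceil t/2\rceil}$. Put
$$c_R=\prod_{i=1}^R(3^i-1).$$
Since $\nu(3^i-1)\le 2+\nu(i)$, we have $\nu(c_R)\le 3R$.

\begin{theorem}\label{lift}
Let $\HH$ be pure and let $R\ge1$.
\begin{enumerate}
\item If $z\in\HH_t(BP)$ is primitive, then $c_Rz$ lifts to $\HH_t(T_{R+1})$.
\item Suppose $\psi$ is the identity. If $y\in\HH_0(T_{R+1})$ maps to zero in $\HH_0(BP)$, then $c_Ry$ maps to zero in $\HH_0(T_R)$.
\end{enumerate}
\end{theorem}

We will combine this with the following form of the nilpotence theorem \cite{DHS}, due to Hopkins and Smith; see \cite[Appendix B]{BHS} and \cite{Ma}. The combination is modeled on Burklund's bound for the torsion in the stable stems \cite[\S2]{Bu}.

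\begin{theorem}\label{nil}
There is a positive integer valued function $R(d)=o(d)$ such that, for every connective $2$-local spectrum $Y$ and every $i\le d$, each class in $\pi_i(Y)$ of Adams--Novikov filtration at least $R(d)$ is zero.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{lift}]
Applying $\HH$ to the tower $\{T_R\}$ gives a spectral sequence with
$$E_2^{s,t}=H^s\big(\HH_t(BP^{\wedge\bullet+1})\big),\qquad d_r:E_r^{s,t}\to E_r^{s+r,t+r-1}.$$
Any two ring maps $BP\to BP$ induce cosimplicially homotopic maps of $BP^{\wedge\bullet+1}$, so $\Psi$ acts trivially on $E_2$. Hence $\psi$ acts on $E_2^{s,t}$ as $3^{\lceil t/2\rceil}$. The even differentials vanish by parity. As $\psi$ commutes with $d_{2i+1}$, we get $(3^i-1)d_{2i+1}=0$. So $c_Rz$ is a $d_r$-cycle for all $r\le R$, which proves (1).

For (2), truncate the tower at $T_{R+1}$. This does not change $E_2^{s,t}$ for $s<R$. For $0<s<R$, the $s$-th filtration quotient of $\HH_0(T_{R+1})$ is therefore killed by $3^{\lceil s/2\rceil}-1$, and it is zero for one parity of $s$. Thus $c_Ry$ has filtration at least $R$.
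\end{proof}

\section{Construction of the map}\label{sec-map}

Let $K$ be a compact smooth manifold, possibly with boundary, and let $\lambda$ be a real line bundle on $K$. Write $\widetilde K$ for the associated double cover, $\tau$ for its involution, and $x\in MU^2(K)$ for the Euler class of $\lambda\otimes\C$. Extend $\tau$ to
$$M=\widetilde K\times D^r$$
by the antipodal map on the closed unit disc $D^r$. We say that $(K,\lambda)$ has \emph{type} $(q,p,r)$ if $M$ carries a smooth $\R^q$-valued $1$-form which is injective on every tangent space and whose first $p$ components are $\tau$-invariant.

\begin{theorem}\label{key}
Suppose $(K,\lambda)$ has type $(q,p,r)$ with $p\ge2$, and $x^k\ne0$. Put $n=q+3$ and $m=p+r$. Then there are a smooth map $f:\R^n\to\R^m$, a compact set $A\subset\R^n$ and $\varepsilon>0$ such that no continuous map $(g,h):A\to\R^m\times\R^{2k}$ with $\sup_A|f-g|\le\varepsilon$ is injective.
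\end{theorem}

We need a corrugation lemma. It is an explicit case of holonomic approximation \cite{EM}, in the spirit of \cite{MT}. The explicit formulas let us stay inside a prescribed algebra of functions.

\begin{lemma}\label{corr}
Let $\mathcal A$ be a unital algebra of smooth functions on a Riemannian manifold, closed under composition with $\sin$ and $\cos$. Let $\omega=\sum a_i\,dy_i$ be a finite sum with $a_i\in\mathcal A^p$ and $y_i\in\mathcal A$. On any compact set, $\omega$ is a uniform limit of forms $d\Phi+b\,d\gamma$ with $\Phi,b\in\mathcal A^p$ and $\gamma\in\mathcal A$.
\end{lemma}

\begin{proof}
Start from zero and add one term $a\,dy$ at a time, by setting
$$b'=b+\eta a\cos Ny,\qquad \gamma'=\gamma+\frac{2\sin Ny}{\eta N},\qquad \Phi'=\Phi-\frac{2b\sin Ny}{\eta N}-\frac{a\sin 2Ny}{2N}.$$
For $0<\eta<1$, direct computation gives
$$d\Phi'+b'\,d\gamma'=d\Phi+b\,d\gamma+a\,dy+\eta a\cos(Ny)\,d\gamma+O\big(1/(\eta N)\big).$$
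Take $\eta$ small and then $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
Smooth maps on $M$ are understood to be defined on a slightly larger manifold without boundary, to which $\tau$ extends freely. Fix an invariant metric.

\smallskip
\emph{Step 1. An immersion.}
Write the given form as $(\omega',\omega'')$, where $\omega'$ consists of the first $p$ components. Apply Lemma \ref{corr} to $\omega'$ with the algebra of invariant smooth functions, and to $\omega''$ with the algebra of all smooth functions. This gives
$$u_0=(\Phi',\Phi'',\gamma',\gamma''):M\to\R^{q+2}=\R^{n-1}.$$
A vector in the kernel of $du_0$ is killed by a close approximation to $(\omega',\omega'')$, and so is zero. Thus $u_0$ is an immersion. If $\pi:\R^{n-1}\to\R^{p-1}$ is the projection onto the first coordinates, then $\pi u_0=\pi u_0\tau$.

Fix $C\ge1$ such that $C^{-1}|v|\le|du(v)|\le C|v|$ for all $u$ in a $C^1$ neighborhood of $u_0$. We only consider such $u$.

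\smallskip
\emph{Step 2. A forest.}
Let $\Gamma$ be the graph with vertex set $\R^{n-1}$ that has one edge from $u(z)$ to $u(\tau z)$ for each orbit $\{z,\tau z\}\subset M$. A walk along $s$ distinct edges is given by points $z_1,\dots,z_s$ in distinct orbits with $u(\tau z_i)=u(z_{i+1})$ for $i<s$. It is closed if also $u(\tau z_s)=u(z_1)$.

Embed $M$ in a Euclidean space and take $u=u_0+P$, where $P$ is a polynomial map of degree at most $2n$. For $s\le n$, the values of $P$ at the $2s$ distinct points $z_i,\tau z_i$ vary independently. Since $\dim M\le q=n-2$, we have
$$s\dim M<s(n-1),\qquad n\dim M<(n-1)^2.$$
By parametric transversality, for almost every $P$ there is no such closed walk with $s\le n$, and no such walk at all with $s=n$. Each vertex has finite valence, as $u$ is an immersion of a compact manifold. So every component of $\Gamma$ is a finite tree of diameter less than $n$. In particular $u(z)\ne u(\tau z)$ for all $z$.

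Choose such a $P$ so small that $\delta'=\pi u-\pi u\tau$ satisfies
\begin{equation}\label{small}
nC^{2n}\sup_M|d\delta'|<1/2.
\end{equation}
Let $\delta'':M\to\R^r$ be the projection onto $D^r$. Both $\delta'$ and $\delta''$ are odd under $\tau$.

Call a subset of $\R^{n-1}$ \emph{saturated} if it is a union of components of $\Gamma$. The saturation of a closed set is closed, since it is obtained by applying $Z\mapsto Z\cup u\tau u^{-1}(Z)$ at most $n$ times. Taking complements, we see that every neighborhood of a component contains a saturated open neighborhood. Call a function $a$ \emph{balanced} if $au=au\tau$ at all points of $M$ where both sides are defined.

\smallskip
\emph{Step 3. Solutions near one tree.}
Let $T\subset u(M)$ be a component, with a root $v_0$. Each other vertex $v$ has a parent $v^-$, and there is a unique $z_v\in M$ with $u(z_v)=v$ and $u(\tau z_v)=v^-$. Let $\rho_v$ be a smooth left inverse of the germ of $u$ at $z_v$, with $|d\rho_v|\le C$ at $v$. For a smooth odd map $\delta$ on $M$, define germs $\varphi$ and $\beta$ along $T$ by working outward from the root:
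\begin{align*}
\varphi&=0,&\beta(y)&=|y-v_0|^2&&\text{near }v_0,\\
\varphi&=(\varphi u\tau+\delta)\circ\rho_v,&\beta(y)&=\beta(u\tau\rho_vy)+|y-u\rho_vy|^2&&\text{near }v.
\end{align*}
The set $u^{-1}(T)$ consists of the points $z_v$ and $\tau z_v$. Near it we have
\begin{equation}\label{cob}
\varphi u-\varphi u\tau=\delta,\qquad \beta u=\beta u\tau.
\end{equation}
By induction, each vertex is an isolated zero of $\beta\ge0$, because $u\tau$ is locally injective. Also $|d\varphi(v)|\le C^2|d\varphi(v^-)|+C\sup_M|d\delta|$. Let $\varphi'$ and $\varphi''$ be the germs for $\delta'$ and $\delta''$. Then \eqref{small} gives $|d\varphi'|<1/2$ along $T$.

Choose a bounded saturated open set $O_T\supset T$ so small that, on its closure, these germs are defined, $|d\varphi'|<1/2$, and $\beta$ vanishes only on $T$. By compactness of $M$, we may also assume that \eqref{cob} holds on $u^{-1}(O_T)$. The function $\beta$ has a positive minimum on $\partial O_T$. Composing it with two cutoffs gives balanced smooth functions $\chi,\hat\chi\ge0$, compactly supported in $O_T$, with $\chi>0$ on $T$ and $\hat\chi=1$ near the support of $\chi$.

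\smallskip
\emph{Step 4. Gluing.}
Choose finitely many trees, indexed by $i$, such that $O=\{\sum\chi_i>0\}$ contains $u(M)$. Let $\mathcal A$ be the algebra of balanced smooth functions on $O$. By \eqref{cob},
$$a_i=\chi_i\Big/\sum_j\chi_j\in\mathcal A,\qquad y_i=\hat\chi_i\,(\pi-\varphi_i')\in\mathcal A^{p-1}.$$
The form $\sum a_i\,dy_i=\pi-\sum a_i\,d\varphi_i'$ is within $1/2$ of $\pi$, so it is surjective at every point. Lemma \ref{corr} gives balanced $\Phi,b,\gamma$ such that $d\Phi+b\,d\gamma$ is surjective along $u(M)$. On $O\times\R\subset\R^n$ define $f=(f',f'')$ by
$$f'(y,t)=\big(\Phi(y)-t\,b(y),\ \gamma(y)+t\big)\in\R^p,\qquad f''(y,t)=\sum_i a_i(y)\varphi_i''(y)\in\R^r.$$
From now on identify $u$ with $(u,0):M\to\R^n$. Cut $f$ off away from $u(M)$, so that it is defined on $\R^n$. Then
$$f'u=f'u\tau,\qquad f''u-f''u\tau=\delta''.$$
Along $u(M)$, the derivative $df'$ sends $(v,-d\gamma(v))$ to $((d\Phi+b\,d\gamma)(v),0)$, and it sends $(0,1)$ to $(-b,1)$. Hence it is surjective there.

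\smallskip
\emph{Step 5. The obstruction.}
Let $V(z)$ be a right inverse of $df'$ at $u(z)$, continuous in $z$. Give $Y=M\times D^p$ the involution $\tau(z,v)=(\tau z,-v)$, and write $w=\delta''(z)$. For small $\eta\in(0,1/2)$ put
$$e(z,v)=u(z)+\eta V(z)v,\qquad A=e(Y).$$
For a map $F$ on $A$, let $F^-=Fe-Fe\tau$, an odd map on $Y$. Taylor's theorem gives
$$(f')^-=2\eta v+O(\eta^2),\qquad (f'')^-=w+O(\eta).$$
Fix $\eta$ so small that $e\ne e\tau$ everywhere, that $(f')^-\cdot v>\eta$ where $|v|=1$, and that $(f'')^-\cdot w>\eta$ where $|w|=1$. Put $\varepsilon=\eta/2$.

Suppose $(g,h)$ is injective and $\sup_A|f-g|\le\varepsilon$. Then $(g^-,h^-)$ has no zero on $Y$. The two inner products above remain positive with $g$ in place of $f$. So the linear homotopy from $(g^-,h^-)$ to $(v,w,0)$ has no zero on $\widetilde K\times\partial(D^r\times D^p)$.

Now $Y/\tau$ is a disc bundle of $m\lambda$ over $K$, and odd maps $Y\to\R^{m+2k}$ are fiber-preserving maps from it to $W=(m+2k)\lambda$. We have shown that the inclusion of pairs
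$$\big(D(m\lambda),S(m\lambda)\big)\to(W,W\setminus K)$$
is homotopic to a map into $W\setminus K$. This remains true after adding a copy of $\lambda$ to both bundles, so we may take $m$ even. Both bundles are then complex, and the Thom class of $W$ pulls back to $x^k$ times the Thom class of $m\lambda$. Hence $x^k=0$, a contradiction.
\end{proof}

\section{Double covers for large output dimension}\label{sec-large}

\begin{proposition}\label{large}
There is a function $\delta_1(j)=o(j)$ with the following property. If $0\le l<j$ and $0\le k\le\frac23(j-l)-\delta_1(j)$, then there is a pair $(K,\lambda)$ with $x^k\neq0$ which has type $(2j,p,2l+1)$ for every $p\le2j$.
\end{proposition}

We will obtain $K$ from a stable homotopy class of
$$X(l)=(\RP^\infty/\RP^{2l})\wedge\CP^\infty_+.$$
Regard $\RP^\infty$ as the space of real lines in $\C^\infty$, and $\RP^{2l}$ as the lines in $\C^l\oplus\R$. There is then a natural map from $X(l)$ to $X_0=(\CP^\infty/\CP^l)\wedge\CP^\infty_+$. For $E=BP^{\wedge i}$, the reduced cohomology of $X_0$ is the ideal
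$$J_l=x^{l+1}E^*[[x,y]].$$

\begin{lemma}\label{func}
The homology of $X(l)$ is pure. The group $E_{2j-1}X(l)$ consists of the continuous $E_*$-linear maps $J_l\to E_*\otimes\QZ$ of degree $2j$ that vanish on the multiples of $x^l[2](x)$. The collapse $X(l)\to X(l+k)$ induces restriction to $J_{l+k}$.
\end{lemma}

\begin{proof}
Let $L$ be the hyperplane bundle on $\CP^\infty$, so that $\RP^\infty$ is the circle bundle of $L^2$. The Thom spaces of $lL$ over these two spaces are $\RP^\infty/\RP^{2l-1}$ and $\CP^\infty/\CP^{l-1}$. Collapsing their common bottom cell gives a cofiber sequence
$$X(l)\to X_0\to X_1=(\CP^\infty)^{lL\oplus L^2}\wedge\CP^\infty_+.$$
The image of $E^*X_1$ in $J_l$ is generated by $x^l[2](x)$. The spaces $X_0$ and $X_1$ have only even cells, and $X(l)$ is rationally trivial. It follows that $E_{2j}X(l)=0$ and
$$E_{2j-1}X(l)\cong E_{2j}(X(l);\QZ)\cong\ker\big(E_{2j}(X_0;\QZ)\to E_{2j}(X_1;\QZ)\big).$$
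This is the stated description. It is compatible with collapse because the map $X(l)\to X_0$ is.

Let $\psi$ cube all complex homogeneous coordinates. It acts compatibly on $X(l)$ and $X_0$, and it multiplies $H_{2h}X_0$ by $3^h$. Since $\Psi$ multiplies $E_{2j-2h}$ by $3^{j-h}$, the composite $\psi\Psi$ is $3^j$ on $E_{2j}(X_0;\mathbb Q)$. The same then holds on its subquotient $E_{2j-1}X(l)$.
\end{proof}

The primitive class we need is given by evaluation at the canonical point of order two of the formal group. The constant $2/3$ is the one that occurs in the Lubin--Katz theory of the canonical subgroup \cite[Chapter 3]{Ka}. We prove the required estimate directly.

\begin{lemma}\label{prim}
Let $b=\lfloor\nu(j!)-(j-l)/3\rfloor$, and assume $b>0$. There is a primitive $\zeta\in BP_{2j-1}X(l)$ such that $2^a\zeta$ has nonzero image in $BP_{2j-1}X(l+k)$ whenever $a,k\ge0$ and $a+l+k+1<b$.
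\end{lemma}

\begin{proof}
Use the Hazewinkel generators $v_i$, and write $\deg$ for half the topological degree. Give the monomial $c\,v_1^{a_1}v_2^{a_2}\cdots$, with $c\in\mathbb Q$ and $a_1\in\mathbb Z$, the \emph{weight}
\begin{equation}\label{weight}
\nu(c)+\tfrac23a_1+\tfrac13\deg.
\end{equation}
The weight of a Laurent polynomial is the least weight of its monomials. Thus $2$ and $v_1$ have weight $1$, and every $v_i$ has weight at least $1$. The coefficients of the logarithm satisfy $2\ell_i=\sum_{h<i}\ell_hv_{i-h}^{2^h}$, so they have nonnegative weight. Hence so do the coefficients of its inverse $\exp$.

Let $\theta=\log'(y)^{-1}\partial_y$ be the invariant derivation, which is defined over $BP_*$. The element
$$b_i=(\theta^jy^i)|_{y=0}\in BP_{2(j-i)}$$
is $j!$ times the coefficient of $t^j$ in $\exp(t)^i$. So its weight is at least $\nu(j!)$.

Write $[2](x)/x=2-v_1x+g_2x^2+g_3x^3+\cdots$. Each $g_i$ lies in $BP_{2i}$, so has weight at least $1$. Let $\Lambda$ be the degreewise $2$-adic completion of $v_1^{-1}BP_*$. The map
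$$x\mapsto v_1^{-1}(2+g_2x^2+g_3x^3+\cdots)$$
is a contraction of $2\Lambda_{-2}$. Its fixed point $x_0$ is the unique root of $[2](x)/x$ there, and $x_0$ is $2$ times a unit. Iteration from $0$ shows that, modulo $2^b$, it is a Laurent polynomial of nonnegative weight. Define
$$\zeta(F)=2^{-b}(\theta^jF)(x_0,0)\in v_1^{-1}BP_*\otimes\QZ,\qquad F\in J_l.$$
This functional kills the multiples of $[2](x)$. It is continuous, since $\zeta(x^hy^i)=2^{-b}x_0^hb_i$ vanishes if $h\ge b$ or $i>j$.

We claim that its values lie in $BP_*\otimes\QZ$. For $h>l$, the value $\zeta(x^hy^i)$ is represented by a Laurent polynomial of weight at least $\nu(j!)-b\ge(j-l)/3$, and of degree $j-i-h\le j-l$. By \eqref{weight}, each of its monomials satisfies $\nu(c)+\frac23a_1\ge0$. Those with $a_1<0$ therefore have integral coefficients and contribute nothing. This proves the claim, so $\zeta\in BP_{2j-1}X(l)$ by Lemma \ref{func}.

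Let $E=BP\wedge BP$. Its two orientations differ by a strict isomorphism of formal group laws, and the two images of $v_1$ agree modulo $2$. So both give the same completion of $v_1^{-1}E_*$. A strict isomorphism preserves $\theta$, and it preserves the point $x_0$ by uniqueness. The two images of $\zeta$ thus agree as functionals with values in $v_1^{-1}E_*\otimes\QZ$. As $E_*\otimes\QZ$ injects into this group, $\zeta$ is primitive.

Finally, specialize along the Todd genus $BP_*\to\mathbb Z_{(2)}$. The formal group law becomes strictly isomorphic to the multiplicative one, so the ordinary exponential $e^{\log y}$ lies in $\mathbb Z_{(2)}[[y]]$. Since $\theta^je^{\log y}$ equals $1$ at $y=0$, some $b_i$ is not divisible by $2$. For this $i$ we have $2^a\zeta(x^{l+k+1}y^i)\ne0$ when $a+l+k+1<b$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{large}]
Put $R=R(2j)$ and $\delta_1(j)=3R+\log_2j+4$. Since $\nu(j!)\ge j-1-\log_2j$, the hypothesis gives $3R+l+k+1<b$.

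By Theorem \ref{lift}(1), $c_R\zeta$ lifts to $T_{R+1}$-homology. Its boundary in $\pi_{2j-2}(I\wedge X(l))$ therefore has filtration at least $R$, and vanishes by Theorem \ref{nil}. So an odd multiple of $c_R\zeta$ is the Hurewicz image of an integral stable class $\phi:S^{2j-1}\to X(l)$. By Lemma \ref{prim}, the image of $\phi$ in $BP_{2j-1}X(l+k)$ is nonzero.

Let $r=2l+1$. The space $X(l)$ is the Thom space of $r\lambda$ over $\RP^\infty\times\CP^\infty$, and the collapse onto $X(l+k)$ is induced by $r\lambda\subset(r+2k)\lambda$. By Pontryagin--Thom, $\phi$ factors through $K^{r\lambda}$ for a closed manifold $K$ of dimension $2j-1-r$ with $TK\oplus r\lambda$ stably trivial. In $BP$-homology, the map $K^{r\lambda}\to K^{(r+2k)\lambda}$ is cap product with the Euler class of $k(\lambda\otimes\C)$. Hence $x^k\ne0$.

The bundle $TK\oplus r\lambda\oplus\R$ is stably trivial of rank $2j>\dim K$, so it is trivial. A trivialization gives an invariant injective $\R^{2j}$-valued form on $\widetilde K\times D^r$.
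\end{proof}

\section{Double covers for small output dimension}\label{sec-small}

\begin{proposition}\label{smallprop}
There is a function $\delta_2(s)=o(s)$ with the following property. If $s\ge2$, $r\ge0$, $\kappa\ge s+2$ and $0\le k\le\kappa-s/6-\delta_2(s)$, then there is a pair $(K,\lambda)$ of type $(2\kappa+r,\,s+r,\,r)$ with $x^k\ne0$.
\end{proposition}

The space $\RP^{2\kappa-1}$ has too few vector fields to serve. We show that the obstruction is killed by about $2^{s/6}$, and then do surgery on that many copies. Obstructions of this kind were studied in $BP$-theory by Davis \cite{Da}, who proved that they are often nonzero. We need an upper bound on their order.

Let $B=\RP^\infty\times\RP^\infty$, with line bundles $\lambda_1$, $\lambda_2$ and $\lambda_3=\lambda_1\otimes\lambda_2$. Let $t_i$ be the transfer of $1$ along the double cover $S(\lambda_i)\to B$, an element of the stable cohomotopy ring $\pi^0(B)$. Put
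$$\mathbf e=(2-t_1)(2-t_2)(2-t_3).$$

\begin{lemma}\label{burn}
Let $Q$ be a finite complex of dimension at most $s$ with a map to $B$. Put $l=\lfloor s/6\rfloor+1$ and $R=R(s)$. Then $2^{l+6R}\mathbf e^2$ pulls back to zero in $\pi^0(Q)_{(2)}$.
\end{lemma}

\begin{proof}
Let $E=BP^{\wedge i}$, and let $x_1,x_2,x_3$ be the Euler classes of the three complexified line bundles. The ring
$$\mathcal B=E^*(B)=E^*[[x_1,x_2]]/([2](x_1),[2](x_2))$$
is even and torsion-free. For $BP$ this is in \cite{La,RWY}, and $E$ is a product of even suspensions of $BP$. Write $g(t)=[2](t)/t$ and $\Delta=x_1x_2x_3$. The image of $t_i$ in $\mathcal B$ is $g(x_i)$ \cite{Qu}, so the image of $\mathbf e^2$ lies in $\Delta^2\mathcal B$.

Interpolate $g$ at three indeterminates $x_1,x_2,x_3$, evaluate at $0$, and clear denominators. Since $g(0)=2$, this gives
$$(2-\Delta\gamma)\prod_{i<j}(x_i-x_j)\in\big(g(x_1),g(x_2),g(x_3)\big),$$
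where the power series $-\gamma$ is the divided difference $g[x_1,x_2,x_3,0]$. In $\mathcal B$ we have $\Delta g(x_i)=0$. Moreover $x_i-x_j$ is a unit times the formal group difference of $x_i$ and $x_j$, which is the remaining Euler class. Therefore
\begin{equation}\label{two}
2=\Delta\gamma\quad\text{as operators on }\Delta^2\mathcal B.
\end{equation}
In particular, multiplication by $\Delta$ is injective on $\Delta^2\mathcal B$.

Let $Z$ be the Thom space of $l(\lambda_1\oplus\lambda_2\oplus\lambda_3)\otimes\C$, with Thom class $U$ and zero section $\iota:B_+\to Z$. Then $\iota^*U=\Delta^l$. By \eqref{two}, $z=\gamma^l\mathbf e^2U$ is the unique element of $\Delta^2\mathcal B\,U$ with $\iota^*z=2^l\mathbf e^2$. This characterization does not depend on the orientation. Applied to $E=BP\wedge BP$, it shows that $z\in BP^0(Z)$ is primitive.

Since $[3](x_i)=x_i$, the operation $\Psi$ acts on $E^{-t}(B)$ as $3^{t/2}$. So the cohomology of $B_+$ is pure, with $\psi$ the identity. Cubing in each of the $3l$ complex lines defines a self-map of $Z$, which is a $2$-local equivalence. In cohomology it is $\mathcal B$-linear and sends $U$ to
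$$\prod_i\big([3](x_i)/x_i\big)^l\,U=3^{3l}\Psi U.$$
So the cohomology of $Z$ is pure, with $\psi$ the inverse of this map.

By Theorem \ref{lift}(1), $c_Rz$ lifts to some $\tilde z\in T_{R+1}^0(Z)$. Applying Theorem \ref{lift}(2) to $c_R2^l\mathbf e^2-\iota^*\tilde z$ gives
$$c_R^2\,2^l\mathbf e^2=c_R\,\iota^*\tilde z\quad\text{in }T_R^0(B_+).$$
The composite $Q_+\to B_+\to Z$ is null-homotopic, as $6l>s$. Thus the pullback of $c_R^22^l\mathbf e^2$ to $Q$ has filtration at least $R$. It lies in $\pi_s$ of the connective spectrum $\Sigma^sD(Q_+)$, where $D$ is the Spanier--Whitehead dual. By Theorem \ref{nil} it is zero.
\end{proof}

For a virtual bundle $\xi$ on $Y$, let $\Omega_i(Y;\xi)$ be the bordism group of closed $i$-manifolds $Q\to Y$ with a stable trivialization of $TQ\oplus\xi$. It is $\pi_i$ of the Thom spectrum of $\xi$, normalized to rank zero, and so is a module over $\pi^0(Y)$. We use the following result of Koschorke \cite[Theorem 3.7]{Ko}.

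\begin{theorem}\label{kos}
Let $W$ be a vector bundle of rank $q$ over a closed $d$-manifold $K$, and suppose $d<2(q-p)$. Let $H$ be the tautological line bundle on $\RP^{p-1}$. Then $W$ has $p$ everywhere independent sections if and only if the zero set of a transverse section of $W\otimes H$ represents zero in
$$\Omega_{d-q+p-1}\big(K\times\RP^{p-1};\ W\otimes H-pH-TK\big).$$
\end{theorem}

\begin{proof}[Proof of Proposition \ref{smallprop}]
Put $q=2\kappa+r$ and $p=s+r$. Take $l$ and $R$ as in Lemma \ref{burn}, and let $\delta_2(s)=6R+9$. Sending $K$ to the zero set of a transverse section of $q\lambda\otimes H$ over $K\times\RP^{p-1}$ defines a homomorphism
$$\Theta:\Omega_{2\kappa-1}(\RP^\infty;-2\kappa\lambda)\to\Omega_{s-2}(B;\ q\lambda_3-p\lambda_2-2\kappa\lambda_1).$$
Let $Q$ be this zero set for $\RP^{2\kappa-1}$, with its standard isomorphism $T\RP^{2\kappa-1}\oplus\R\cong2\kappa\lambda$.

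The class $t_i[Q]$ is represented by the zero set of the pulled back section on the $i$-th double cover of $\RP^{2\kappa-1}\times\RP^{p-1}$. On these three covers, $q\lambda_3$ becomes $q\lambda_2$, $q\lambda_1$ and a trivial bundle. Each has a nowhere zero section, because $q\ge p$ and $q\ge2\kappa$. Hence $t_i[Q]=0$, and $\mathbf e^2[Q]=2^6[Q]$. The product of $[Q]$ with a cohomotopy class depends only on the pullback of that class to $Q$. So by Lemma \ref{burn} there is a positive integer $N$ with
$$N[Q]=0,\qquad \nu(N)\le l+6R+6.$$

By surgery below the middle dimension \cite[Theorem 1.2]{Wa}, represent $N[\RP^{2\kappa-1}]$ by a $(\kappa-1)$-connected map $K_1\to\RP^\infty$. Then $K_1\times\RP^{p-1}\to B$ is $(s-1)$-connected, so it induces an isomorphism on $\Omega_{s-2}$. We have $\Theta[K_1]=0$ and $2\kappa-1<2(2\kappa-s)=2(q-p)$. By Theorem \ref{kos}, $q\lambda$ has $p$ orthonormal sections over $K_1$. Equivalently, there is an odd map from $\widetilde K_1$ to the Stiefel manifold $V_p(\R^q)$.

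Let $K$ be $K_1$ with an open ball removed. The cover $\widetilde K_1$ is $(\kappa-2)$-connected. By Poincar\'e duality, the complement of a point in it has no cohomology above degree $\kappa$. On the other hand, $V_p(\R^q)$ is $(q-p-1)$-connected, and $q-p-1>\kappa$. So the odd map is null-homotopic on $\widetilde K$, non-equivariantly. It therefore lifts to a smooth map $G:\widetilde K\to O(q)$ whose first $p$ rows are odd.

The bundles $TK\oplus r\lambda\oplus\R$ and $q\lambda$ are stably isomorphic of rank $q>\dim K$, so they are isomorphic. This gives an injective $\R^q$-valued form $\alpha$ on $\widetilde K\times D^r$ with $\tau^*\alpha=-\alpha$. The form $G\alpha$ is injective, and its first $p$ components are invariant. Thus $(K,\lambda)$ has type $(q,p,r)$.

It remains to check that $x^k\ne0$ on $K$. Otherwise $x^{k+1}=0$ on $K_1$, since $x$ vanishes on the ball. Give $K_1$ the stable complex structure $\kappa(\lambda\otimes\C)$. The image of $x^{k+1}\cap[K_1]$ in $MU_*(\RP^\infty)$ is $N[\RP^{2i-1}]$, where $i=\kappa-k-1$. The class $[\RP^{2i-1}]$ has order $2^i$ \cite{CF}, and $i>\nu(N)$ by the hypothesis on $k$. So this image is nonzero, a contradiction.
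\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec-proof}

We pass from networks to injective maps by \cite[Lemma 5.1]{CW}, which says the following.

\begin{lemma}\label{net}
Let $\sigma$ be continuous and monotone, and let $F:\R^n\to\R^m$ be a network of width at most $N$. On any compact set, $F$ is a uniform limit of the first $m$ coordinates of smooth injective maps $\R^n\to\R^N$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{net}, the map in Theorem \ref{key} is not a uniform limit on $A$ of networks of width at most $p+r+2k$. Also $\wmin$ is non-decreasing in both arguments, since fixing inputs and discarding outputs does not increase the width. So a pair of type $(q,p,r)$ with $p\ge2$ and $x^k\ne0$ gives
\begin{equation}\label{bound}
\wmin(n,m)>p+r+2k\qquad\text{whenever } n\ge q+3 \text{ and } m\ge p+r.
\end{equation}
All error terms below are uniform in $n$ as $m\to\infty$.

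Suppose first that $m\le4n/5$. Put
$$s=\Big\lfloor\min\Big\{m,\frac{2n-m}3\Big\}\Big\rfloor-6,\qquad r=\Big\lfloor\frac{m-s}2\Big\rfloor,\qquad \kappa=\Big\lfloor\frac{n-3-r}2\Big\rfloor.$$
Then $m/2-7\le s\le m$, $s+2r\le m$ and $2\kappa+r+3\le n$. Moreover
$$2\kappa\ge\frac{2n-m}2+\frac s2-4\ge2s+5.$$
For large $m$, Proposition \ref{smallprop} and \eqref{bound} give
$$\wmin(n,m)\ge s+2r+2\kappa-\frac s3-o(m)=n+\frac m2+\frac s6-o(m).$$
Up to a bounded error, $m/2+s/6$ equals $2m/3$ if $m\le n/2$, and $(n+4m)/9$ otherwise. This is the required bound.

Now suppose that $4n/5\le m\le2n$. Put
$$j=\Big\lfloor\frac{n-3}2\Big\rfloor,\qquad p=\min\{m-1,2j\},\qquad l=\min\Big\{\Big\lfloor\frac{m-p-1}2\Big\rfloor,\ j-1\Big\}.$$
Then $m-O(1)\le p+2l+1\le m$ and $2(j-l)=\min\{n,2n-m\}+O(1)$. If $\frac23(j-l)\ge\delta_1(j)$, use Proposition \ref{large} and \eqref{bound}. Otherwise use the trivial bound $\wmin(n,m)\ge m$. In both cases
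$$\wmin(n,m)\ge m+\tfrac23\min\{n,2n-m\}-o(m)=n+\mu(n,m)-o(m).\qedhere$$
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{sec-cor}

\begin{proof}[Proof of Corollary \ref{cor}]
The upper bounds are \eqref{upper}. For $m\le n$, the ratio $\mu(n,m)/m$ equals $2/3$ up to $m=n/2$. It then decreases to $7/12$ at $m=4n/5$, and increases after that. For $n\le m\le2n$ we have $n+\mu(n,m)=2n-(2n-m)/3$. The lower bounds now follow from Theorem \ref{main}, applied with $\eta/2$.
\end{proof}

\end{document}
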